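# Limiting Distributions of the Likelihood Ratio Test Statistics for Gaussian Group Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the likelihood ratio test (LRT) of the hypothesis that the covariance matrix of a $p$-variate normal distribution belongs to $\{gg':g\in G\}$. Here $G$ is any connected matrix Lie group that is closed under transposition and contains the positive multiples of the identity. Block independence, sphericity, all group symmetry hypotheses and Kronecker separability are special cases. For block independence, Hu and Qi showed that the LRT statistic has exactly three types of null limits. We prove that these are the only types for the whole class, however the group and the dimension $p<n$ vary with the sample size $n$. The type is determined by $n$, $p$ and the number $f$ of degrees of freedom alone. In particular, the statistic is asymptotically normal if and only if $p\to\infty$ and $n-p+f/p\to\infty$. We also determine when the adjusted chi-square approximation is valid, and we give an explicit central limit theorem for testing separability of matrix or tensor data.

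## 1 Introduction

Wilks' theorem describes the likelihood ratio test (LRT) in fixed dimension by a single statement. For any regular hypothesis the null limit is chi-square, and only the number of degrees of freedom matters.

When the dimension $p$ grows with the sample size $n$, tests of covariance structure have been treated one hypothesis at a time. See, e.g., Bai et al. [5], Kato et al. [17], Jiang and Yang [16], Jiang and Qi [15], Qi et al. [23], and Dette and Dörnemann [7]. For independence of normal sub-vectors, Hu and Qi [14] obtained a complete answer. The limit is chi-square, normal, or minus a sum of logarithms of chi-square variables. It is normal exactly when $p\to\infty$ and $n-q_{\max}\to\infty$, where $q_{\max}$ is the length of the longest sub-vector. Other work on independence relaxes normality (Dörnemann [8], Li et al. [18]) or treats alternatives and rates for the correlation determinant (Zhao [26, 27]).

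All these results start from a closed formula for the statistic. Many important hypotheses admit no such formula. A leading example is separability, $\Sigma=\Sigma_1\otimes\Sigma_2$, whose LRT was studied in fixed dimension by Lu and Zimmerman [19] and Mitchell et al. [21]. High-dimensional separability tests have been proposed by Sung and Hoff [24] and Masak et al. [20], but we know of no limit law for the LRT itself when $p$ is comparable to $n$.

We show that the three types found by Hu and Qi govern all scale-invariant, self-adjoint Gaussian group models in the sense of Améndola et al. [1]. No condition is placed on how the model changes with $n$, and $p=n-1$ is allowed. As in Wilks' theorem, the hypothesis affects the type of the limit only through its degrees of freedom.

The proof has three main ingredients. First, the Hessian of the maximized log-likelihood with respect to the data is a reflection after whitening, so its norm is controlled by the estimated concentration matrix. Second, the variance of the statistic has a lower bound depending only on $(n,p,f)$. Third, representation theory shows that the estimated concentration matrix is small relative to this bound, unless the hypothesis leaves one very large block essentially unrestricted. The exception is the configuration discovered in [14]. The geodesic convexity of the likelihood that we use is well known; see Wiesel [25], Franks et al. [10] and [1].

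Section 2 states the results, Section 3 contains the lemmas, and Section 4 proves the theorems.

## 2 Main results

Let $\mathbf x_1,\dots,\mathbf x_n$ be a random sample from $N_p(\mu,\Sigma)$, where $2\le p<n$ and $\mu$ is unknown. Put
$$N=n-1,\qquad v=n-p,\qquad S=\frac1N\sum_{i=1}^n(\mathbf x_i-\bar{\mathbf x})(\mathbf x_i-\bar{\mathbf x})'.$$

Let $G$ be a connected Lie subgroup of $GL_p(\mathbb R)$ that is closed under transposition and contains $aI$ for all $a>0$. Let $\mathfrak g$ be its Lie algebra and $\mathfrak m$ the space of symmetric matrices in $\mathfrak g$. By the Cartan decomposition [12],
$$\mathcal M:=\{gg':g\in G\}=\{e^B:B\in\mathfrak m\}.$$
An algebraic group closed under transposition defines the same model as its identity component. We test
$$H_0:\Sigma\in\mathcal M\quad\text{vs}\quad H_1:\Sigma\notin\mathcal M. \tag{2.1}$$
The number of degrees of freedom is $f=p(p+1)/2-\dim\mathfrak m$, and we assume $f\ge1$.

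The following hypotheses are of this form.

- Independence of sub-vectors, and sphericity.
- Invariance of $\Sigma$ under any given group of orthogonal matrices (Andersson [2]). This includes compound symmetry, circular symmetry, and complex or quaternionic structure.
- Separability $\Sigma=\Sigma_1\otimes\cdots\otimes\Sigma_k$, with each factor unrestricted or confined to a group model.
- Independence of sub-vectors with proportional covariance matrices.
- Independence of coordinates whose variances follow a log-linear model with an intercept.

The last three have no closed-form maximum likelihood estimator in general.

Since $\mathcal M$ is closed under inversion and scaling, the likelihood ratio $\Lambda_n$ satisfies
$$-2\log\Lambda_n=nF(S),\qquad F(R)=\min_{K\in\mathcal M}\{\operatorname{tr}(KR)-\log|KR|-p\}. \tag{2.2}$$
We have $F(gRg')=F(R)$ for $g\in G$. Hence the null distribution of $\Lambda_n$ contains no unknown parameter. Let $\mu_n$ and $\sigma_n^2$ be the null mean and variance of $-2\log\Lambda_n$. They depend only on $n$ and $G$ and can be evaluated at $\Sigma=I$.

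In all the theorems, $p$ and $G$ depend arbitrarily on $n$, the hypothesis $H_0$ holds, and $n\to\infty$.

**Theorem 2.1.** *If*
$$p\to\infty\quad\text{and}\quad n-p+\frac fp\to\infty, \tag{2.3}$$
*then $(-2\log\Lambda_n-\mu_n)/\sigma_n\xrightarrow{d}N(0,1)$.*

Let $\psi$ be the digamma function, and let $Y_1,Y_2,\dots$ be independent with $Y_j\sim\chi^2_j$.

**Theorem 2.2.** *If $p\to\infty$, every finite limit point of $f/p$ is a positive integer. If $v=n-p$ is fixed and $f/p\to r<\infty$, then*
$$\frac{-2\log\Lambda_n-\mu_n}{n}\xrightarrow{d}-\sum_{j=v}^{v+r-1}(\log Y_j-E\log Y_j),\qquad \frac{\sigma_n^2}{n^2}\to\sum_{j=v}^{v+r-1}\psi'(j/2). \tag{2.4}$$

Together with the classical limit, these theorems give the full classification.

**Theorem 2.3.** *Let $a_n\in\mathbb R$ and $b_n>0$. Up to location and scale, every nondegenerate subsequential limit of $(-2\log\Lambda_n-a_n)/b_n$ is a chi-square law, the normal law, or a law in (2.4). The constants can be chosen so that the whole sequence converges to $N(0,1)$ if and only if (2.3) holds.*

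**Remark 1.** For independence of sub-vectors, $(p-q_{\max})/2\le f/p\le p-q_{\max}$. Thus (2.3) reduces to the condition of Hu and Qi [14].

**Remark 2.** Neither scale invariance nor closure under transposition can be dropped.

- For $G=SL_p$ we have $-2\log\Lambda_n=np(e^y-1-y)$, where $y=p^{-1}\log|NS/n|$. If $p^3/n\to c\in(0,\infty)$, the Bartlett decomposition gives the noncentral limit $\chi_1^2(c/8)$.
- Let $G$ consist of the lower triangular matrices with positive diagonal and zero $(p,p-1)$ entry. Then $H_0$ says that one partial correlation vanishes, and $\Lambda_n^{2/n}$ has the beta$(v/2,1/2)$ law. For fixed $v$ this gives another type.

Following Qi et al. [23], define the adjusted statistic
$$Z_n=f+\sqrt{2f}\,\frac{-2\log\Lambda_n-\mu_n}{\sigma_n}.$$

**Theorem 2.4.** *We have $\sup_x|P(Z_n\le x)-P(\chi^2_f\le x)|\to0$ if and only if $n-p+f/p\to\infty$.*

We do not have closed formulas for $\mu_n$ and $\sigma_n$ for a general group. For separability they can be replaced by explicit constants. Set
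$$a(q,\nu)=\sum_{j=1}^q\Big\{\psi\Big(\frac{\nu-j+1}2\Big)-\log\frac\nu2\Big\},\qquad b(q,\nu)=\sum_{j=1}^q\psi'\Big(\frac{\nu-j+1}2\Big).$$

**Theorem 2.5.** *Consider $H_0:\Sigma=\Sigma_1\otimes\cdots\otimes\Sigma_k$, where $\Sigma_j$ has order $d_j$. The integers $k\ge2$ and $d_1\ge\cdots\ge d_k\ge2$ may depend on $n$. Put $m=p/d_1$ and $d_*=\sum_{j=2}^k\{d_j(d_j+1)/2-1\}$. If $p\to\infty$, then*
$$\frac{-2\log\Lambda_n-n\{m\,a(d_1,mN)-a(p,N)\}+d_*}{n\{b(p,N)-m^2b(d_1,mN)\}^{1/2}}\xrightarrow{d}N(0,1).$$

## 3 Some lemmas

From now on $\Sigma=I$, so $S=XX'/N$ for a $p\times N$ matrix $X$ of independent standard normal variables. We may assume $\mathfrak g=\mathfrak m+[\mathfrak m,\mathfrak m]$, since this subalgebra defines the same model.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms, and $\operatorname{sd}$ for the standard deviation. Positive constants $c,C$ may change from line to line and never depend on $n$, $p$ or $G$. Put $\phi(x)=e^x-1-x$. Since $0\le F(S)\le\operatorname{tr}S-\log|S|-p$, all moments of $F(S)$ are finite.

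We use two standard facts. The first is the Bartlett decomposition [22]. We have $NS=TT'$, where $T$ is lower triangular with independent entries, $T_{ji}\sim N(0,1)$ for $j>i$, and $T_{ii}^2\sim\chi^2_{\nu_i}$ with $\nu_i=n-i$.

The second is Gordon's inequality [11], combined with Gaussian concentration. For a set $\mathcal X$ of unit vectors let $w(\mathcal X)=E\sup_{x\in\mathcal X}x'z$, where $z$ is a standard normal vector. Then
$$P\Big(\sup_{x\in\mathcal X}\big|\sqrt{x'Sx}-1\big|>\frac{w(\mathcal X)+t+1}{\sqrt N}\Big)\le2e^{-t^2/2},\qquad t>0. \tag{3.1}$$
The unit sphere of a $q$-dimensional subspace has $w\le\sqrt q$.

For positive definite $R$ define
$$U(R)=F(R)+\log|R|=\min_{K\in\mathcal M}\{\operatorname{tr}(KR)-\log|K|-p\}.$$
This function is concave and increasing, and $U(aR)=U(R)+p\log a$.

**Lemma 3.1.** *The minimizer $K=K(R)$ is unique and smooth in $R$, and $\nabla U(R)=K$. The matrix $Q=K^{1/2}RK^{1/2}$ satisfies*
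$$\operatorname{tr}\{B(Q-I)\}=0\qquad(B\in\mathfrak m). \tag{3.2}$$
*Fix $R_0\succeq0$ and let $u(A)=U(AA'+R_0)$. Wherever $R=AA'+R_0$ is positive definite,*
$$\nabla u(A)=2KA,\qquad |D^2u(A)[H,H]|\le2\operatorname{tr}(H'KH). \tag{3.3}$$
*The same holds for the unrestricted model, where $U(R)=\log|R|$ and $K=R^{-1}$.*

*Proof.* The objective has compact sublevel sets in the positive definite cone, in which $\mathcal M$ is closed. So a minimizer $K$ exists. Every point of $\mathcal M$ has the form $K^{1/2}e^BK^{1/2}$ with $B\in\mathfrak m$. In this chart the objective is $\operatorname{tr}(e^BQ)-\operatorname{tr}B$ plus a constant. It is strictly convex along each line through $0$, and its Hessian at $0$ is the positive definite form $\operatorname{tr}(B^2Q)$. This gives (3.2) and uniqueness. The implicit function theorem gives smoothness, and the gradient formulas follow.

Put $Z=K^{1/2}(A,R_0^{1/2})$ and $W=K^{1/2}(H,0)$. Up to a constant, $u(A+H)$ is the minimum over $B\in\mathfrak m$ of
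$$\operatorname{tr}\{e^B(Z+W)(Z+W)'\}-\operatorname{tr}B.$$
The second-order part of this function of $(B,W)$ is
$$\|W\|_F^2+2\langle BZ,W\rangle+\tfrac12\|BZ\|_F^2.$$
Minimizing it over $B$ gives $\frac12D^2u(A)[H,H]=\|W\|_F^2-2\|\Pi W\|_F^2$, where $\Pi$ is the orthogonal projection onto $\mathfrak mZ$. This proves (3.3). $\Box$

For separable models, $Q$ is the core matrix of Hoff et al. [13]. Taking $B=I$ in (3.2) gives $\operatorname{tr}Q=p$. Hence $F(R)=-\log|Q|$ and $\|K(R)\|\le p\|R^{-1}\|$.

**Lemma 3.2.** *Let $e_1,\dots,e_p$ be any orthonormal eigenbasis of $K(R)$, with eigenvalues $\kappa_i$. Put $s_i=e_i'Re_i$ and $\gamma_i=\kappa_is_i$. Then*
$$\sum_i\gamma_i=p,\qquad \sum_i(\gamma_i-1)\log\gamma_i=\sum_i(\gamma_i-1)\log s_i. \tag{3.4}$$
*If $L\ge1$, $\|R\|\le L$ and $\log|R|\ge-Lp$, then, for a constant $C_L$ depending only on $L$,*
$$\max_i\gamma_i\le\frac{C_Lp}{\log p},\qquad \sum_i\log^+\kappa_i\le C_Lp. \tag{3.5}$$

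*Proof.* Take $B=I$ and $B=\log K$ in (3.2) to obtain (3.4). Hadamard's inequality gives $\sum\log s_i\ge\log|R|\ge-Lp$. The last sum in (3.4) is therefore at most $p(\log L+L)$. Each term $(\gamma_i-1)\log\gamma_i$ is nonnegative, so the first bound follows. For the second, sum the inequalities $\log^+\kappa_i\le\gamma_i+\log(L/s_i)$. $\Box$

For a square integrable variable $\xi$, let $\mathcal D(\xi)$ be the quadratic Wasserstein distance from its law to the set of normal laws, including degenerate ones. We always have $\mathcal D(\xi+\zeta)\le\mathcal D(\xi)+\operatorname{sd}(\zeta)$. For independent summands, $\mathcal D(\xi+\zeta)\le\mathcal D(\xi)+\mathcal D(\zeta)$. Moreover, $(\xi_n-E\xi_n)/\operatorname{sd}(\xi_n)\xrightarrow{d}N(0,1)$ if and only if $\mathcal D(\xi_n)=o(\operatorname{sd}(\xi_n))$.

The next tool is a variant of Chatterjee's second order Poincaré inequality [6]. Its proof uses a martingale embedding as in Eldan et al. [9].

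**Lemma 3.3.** *Let $z$ be a standard normal vector. Suppose $\varphi$ is smooth outside an algebraic set of codimension at least two, and $\varphi(z)$, $\nabla\varphi(z)$ and $\nabla^2\varphi(z)$ are square integrable. Then $\mathcal D(\varphi(z))^2\le\frac12E\|\nabla^2\varphi(z)\|^2$.*

*Proof.* Almost every coordinate line misses the exceptional set, so $\varphi$ belongs to the Gaussian Sobolev space $W^{2,2}$. Write $z=W_1$ for a Brownian motion $W$, and set $h_t=E(\nabla\varphi(W_1)\mid W_t)$. The Clark–Ocone formula gives
$$\varphi(z)-E\varphi(z)=\int_0^1h_t'\,dW_t=\int_0^1\|h_t\|\,d\beta_t.$$
Here $d\beta_t=(h_t/\|h_t\|)'dW_t$, with a fixed unit vector used when $h_t=0$, and $\beta$ is a Brownian motion. The variable $\int_0^1E\|h_t\|\,d\beta_t$ is normal. Its squared $L^2$ distance from $\varphi(z)-E\varphi(z)$ is $\int_0^1\operatorname{Var}\|h_t\|\,dt$.

As a function of $W_t$, the vector $h_t$ has Jacobian $E(\nabla^2\varphi(W_1)\mid W_t)$. The Gaussian Poincaré inequality and Jensen's inequality give $\operatorname{Var}\|h_t\|\le tE\|\nabla^2\varphi(z)\|^2$. Integrate over $t$. $\Box$

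**Lemma 3.4.** *There is an absolute constant $c>0$ such that $\operatorname{sd}(F(S))\ge c(f/p^2)^2\,p/N$.*

*Proof.* Write $F=F(S)$ and $K=K(S)$. We first show that
$$EF\le\sqrt{p(p+1)}\,\operatorname{sd}(F). \tag{3.6}$$
For $0<t\le1$, the Araki–Lieb–Thirring inequality [4] gives $\operatorname{tr}(K^tS^t)\le\operatorname{tr}Q^t\le p$. Since $K^t\in\mathcal M$, it follows that $F(S^t)\le-t\log|Q|=tF(S)$. Therefore
$$\frac{d}{dt}F(S^t)\Big|_{t=1}\ge F(S). \tag{3.7}$$

Write $S=O\operatorname{diag}(e^{y_i})O'$, with $O$ Haar distributed and independent of $y$. On the cone $y_1>\cdots>y_p$, the density of $y$ is proportional to $e^{-\Psi}$, where
$$\Psi(y)=\frac N2\sum_i(e^{y_i}-y_i)-\sum_{i<j}\log\sinh x_{ij},\qquad x_{ij}=\frac{y_i-y_j}2.$$
Put $\delta=y'\nabla\Psi-p$. Integration by parts gives $E(y'\nabla h)=E(h\delta)$ for $h=1$, for $h=\delta$, and for $h=F$ with $O$ fixed. There are no boundary terms: the field $y$ is tangent to the walls, $F$ is Lipschitz in $y$, and the integrands decay exponentially. Thus $E\delta=0$, and
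$$E\delta^2=p+E\Big(\frac N2\sum_iy_i^2e^{y_i}+\sum_{i<j}\frac{x_{ij}^2}{\sinh^2x_{ij}}\Big)\le p+\frac N2E\|S-I\|_F^2+\binom p2=p(p+1).$$
Here we used $y^2e^y\le(e^y-1)^2$. By (3.7), $EF\le\operatorname{Cov}(F,\delta)$, and (3.6) follows.

Next let $\Pi$ be the orthogonal projection of the symmetric matrices onto $\mathfrak m^\perp$. The Golden–Thompson inequality gives
$$F\ge\operatorname{tr}\phi(\log K+\log S). \tag{3.8}$$
Since $|x|\le\sqrt{2\phi(x)}+\phi(x)$, we get $\|\log K+\log S\|_1\le\sqrt{2pF}+F$. As $\log K\in\mathfrak m$,
$$\operatorname{tr}\{\Pi(S-I)\log S\}\le\|\Pi(S-I)\|\,(\sqrt{2pF}+F). \tag{3.9}$$

We estimate both sides in expectation. For symmetric $B$, differentiate $E\operatorname{tr}\{B\log(e^{tB}Se^{tB})\}$ at $t=0$, once through the Wishart density and once directly. This gives
$$N\,E\big[\operatorname{tr}\{B(S-I)\}\operatorname{tr}(B\log S)\big]=E\sum_{i,j}(O'BO)_{ij}^2\,2x_{ij}\coth x_{ij}\ge2\|B\|_F^2,$$
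with $x\coth x=1$ at $x=0$. Summing over an orthonormal basis of $\mathfrak m^\perp$ shows that the left side of (3.9) has mean at least $2f/N$.

For a unit vector $x$, we have $x'\Pi(S-I)x=\operatorname{tr}\{\Pi(xx')(S-I)\}$ and $\|\Pi(xx')\|_F\le1$. By the Bernstein bound for weighted chi-square sums, its modulus exceeds $2\sqrt{t/N}+2t/N$ with probability at most $2e^{-t}$. A $1/4$-net of the sphere with at most $9^p$ points then gives $E\|\Pi(S-I)\|^2\le Cp/N$.

Set $s=N\operatorname{sd}(F)/p$. Taking expectations in (3.9), and using the Cauchy–Schwarz inequality and (3.6), we obtain $f/p^2\le C(\sqrt s+s)$. Since $f\le p^2$, this proves the lemma. $\Box$

We now turn to the structure of $G$. The orthogonal complement of a $\mathfrak g$-invariant subspace is invariant. Hence $\mathbb R^p$ is an orthogonal sum of irreducible invariant subspaces, and all matrices in $\mathcal M$ are block diagonal for this sum.

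Call an invariant subspace $V$ *free* if $\mathfrak m$ contains every symmetric matrix of trace zero that vanishes on $V^\perp$. Let $q_*$ be the largest dimension of a free subspace. If $V$ is free of dimension $q\ge1$ and $r=p-q$, a dimension count gives
$$qr\le f\le qr+r(r+1)/2\le pr. \tag{3.10}$$
In particular $r\ge1$.

We need two consequences of classical classifications. There are absolute constants $c_0,c_1$ with the following properties.

- **(L1)** A complex simple Lie algebra $\mathfrak s\subset\mathfrak{gl}_q(\mathbb C)$ acting irreducibly either has $\dim\mathfrak s\le c_0q$, or is conjugate to $\mathfrak{sl}_q$, $\mathfrak{so}_q$ or $\mathfrak{sp}_q$. For large $q$, these three algebras have no nontrivial module of dimension less than $q$. This follows from the list of modules of dimension less than $\dim\mathfrak s$; see [3]. Apart from finitely many cases, they are the natural modules, constituents of their symmetric or exterior squares, and the duals of these.
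- **(L2)** A noncompact real simple Lie algebra with Cartan decomposition $\mathfrak s=\mathfrak k+\mathfrak p$ and real rank $\ell$ satisfies $\dim\mathfrak p\le c_1\ell\sqrt{\dim\mathfrak s}$. This is read from Cartan's list [12, Chapter X]. For $\mathfrak{so}(a,b)$, $\mathfrak{su}(a,b)$ and $\mathfrak{sp}(a,b)$ we have $\dim\mathfrak p\le4ab$ and $\ell=\min(a,b)$. In all other cases $\dim\mathfrak s\le C\ell^2$.

**Lemma 3.5.** *Let $V$ be an irreducible invariant subspace that is not free. Suppose $q=\dim V$ exceeds both $p/2$ and a sufficiently large absolute constant. Let $\mathfrak m_V$ be the restriction of $\mathfrak m$ to $V$. Then $\dim\mathfrak m_V\le q^2/3$, and one of the following holds.*

*(a) All elements of $\mathfrak m_V$ commute with an orthogonal skew-symmetric map $J$ of $V$.*

*(b) For an orthogonal map $J=\pm J'$ of $V$, the traceless part of $\mathfrak m_V$ is $\{B=B':BJ=-JB\}$. These matrices, extended by zero on $V^\perp$, belong to $\mathfrak m$.*

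*(c) There is a set $\mathcal X$ of unit vectors in $V$ with $w(\mathcal X)\le0.95\sqrt q$ that contains a top eigenvector of every element of $\mathfrak m_V$.*

*Proof.* The algebra of maps commuting with $\mathfrak g|_V$ is closed under transposition, and its symmetric elements are scalar. If it is larger than $\mathbb RI$, it contains a skew-symmetric $J\ne0$ with $J'J$ scalar. This gives (a), with $\dim\mathfrak m_V\le q^2/4$.

Otherwise the complexification $V_{\mathbb C}$ is irreducible, and $\mathfrak g|_V=\mathbb RI\oplus\mathfrak s$ with $\mathfrak s$ semisimple. Its Cartan decomposition is $\mathfrak s=[\mathfrak p,\mathfrak p]+\mathfrak p$, where $\mathfrak p$ is the traceless part of $\mathfrak m_V$. Let $\pi(x)$ be the orthogonal projection of $xx'$ onto $\mathfrak p$, and put
$$d=\dim\mathfrak p,\qquad \lambda=\max_{0\ne B\in\mathfrak p}\frac{\|B\|}{\|B\|_F}=\max_{\|x\|=1}\|\pi(x)\|_F\le1.$$
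For $z$ standard normal in $V$,
$$2d=E\|\pi(z)\|_F^2\le\lambda^2q(q+2). \tag{3.11}$$
This holds for any space of traceless symmetric matrices.

*Step 1. If*
$$d\le0.3\lambda^2q^2, \tag{3.12}$$
*then (c) holds.* Let $\mathcal X=\{x:\|x\|=1,\ \|\pi(x)\|_F=\lambda\}$. Choose a maximal abelian subspace $\mathfrak a\subset\mathfrak p$ and a closed Weyl chamber $\mathfrak a^+$. By irreducibility, a unit vector $x_0$ of highest restricted weight is a top eigenvector of every element of $\mathfrak a^+$.

Every element of $\mathfrak p$ is conjugate into $\mathfrak a^+$ by an orthogonal map preserving $\mathfrak p$. Applying this to a matrix with Frobenius norm one and top eigenvalue $\lambda$ shows that $x_0\in\mathcal X$. Since these maps preserve $\mathcal X$, every element of $\mathfrak p$ has a top eigenvector in $\mathcal X$.

For $x\in\mathcal X$, the matrix $B=\pi(x)/\lambda$ satisfies $\|B\|_F=1$ and $\|B\|\le\lambda=x'Bx$. Thus $B\succeq\lambda(2xx'-I)$, and
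$$\|\pi(z)\|_F\ge z'Bz\ge\lambda\{2(x'z)^2-\|z\|^2\}.$$
It follows that $w(\mathcal X)^2\le\frac12(q+\sqrt{2d}/\lambda)\le0.9q$. This proves (c). Also $\dim\mathfrak m_V=d+1\le q^2/3$.

*Step 2. If $\mathfrak s$ is not simple, then (3.12) holds.* Write $\mathfrak s=\mathfrak s_1\oplus\mathfrak s_2$ with nonzero ideals. Then $\mathfrak p=\mathfrak p_1\oplus\mathfrak p_2$ orthogonally. Both parts are nonzero, because $\mathfrak p$ generates $\mathfrak s$. Define $\lambda_i$ for $\mathfrak p_i$ as above. The chamber $\mathfrak a^+$ is the sum of chambers for the two ideals. The argument of Step 1 therefore gives $\lambda^2=\|\pi(x_0)\|_F^2\ge\lambda_1^2+\lambda_2^2$.

As an $\mathfrak s_1$-module, $V$ is a sum of $b$ copies of one irreducible module, since its isotypic components are $\mathfrak s$-invariant. The eigenspaces of a nonzero element of $\mathfrak p_2$ are proper submodules, so $b\ge2$. On one copy, the maximal squared ratio of norms is $b\lambda_1^2$. Applying (3.11) there gives
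$$2\dim\mathfrak p_1\le\lambda_1^2q(q/b+2)\le\lambda_1^2q(q/2+2).$$
Adding the corresponding bound for $\mathfrak p_2$ proves (3.12) for $q\ge20$.

*Step 3. Suppose $\mathfrak s$ is simple.* Let $e_1,\dots,e_q$ be a common orthonormal eigenbasis for $\mathfrak a$. Projecting the matrices $e_ie_i'$ onto $\mathfrak a$ gives $\dim\mathfrak a\le\sum_i\|\pi(e_i)\|_F^2\le q\lambda^2$. If $\dim\mathfrak s\le\max(c_0,2)q$, then (L2) gives $d\le C\lambda^2q^{3/2}$, which implies (3.12).

If $\mathfrak s_{\mathbb C}$ is not simple, it is a sum of two isomorphic simple ideals. Then $V_{\mathbb C}$ is a tensor product of faithful modules of these ideals, so $\dim\mathfrak s\le2q$. By (L1), only the three classical algebras remain.

In those cases $\mathfrak g$ has a simple ideal that restricts isomorphically onto $\mathfrak s$. This ideal acts as zero on $V^\perp$, because $\dim V^\perp<q$. If $\mathfrak s_{\mathbb C}=\mathfrak{sl}_q$, then $V$ is free, contrary to assumption. Otherwise the invariant bilinear form is unique up to scale and can be taken real. By dimension, $\mathfrak s=\{B:B'J+JB=0\}$ for some $J=\pm J'$. Since $\mathfrak s$ is closed under transposition, $J^2$ commutes with $\mathfrak s$ and is scalar. We may thus take $J$ orthogonal. This is (b), and $\dim\mathfrak m_V\le q^2/4+q/2+1\le q^2/3$. $\Box$

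The next two lemmas treat, respectively, the absence and the presence of a dominant free subspace. Put $\eta=N^{-2}\log p$.

**Lemma 3.6.** *Fix $0<\varepsilon\le0.1$. Suppose $p\to\infty$ and $q_*\le(1-\varepsilon)p$. For large $n$ we have $f\ge\varepsilon p^2/2$. Moreover, there are constants $c,C,L$, depending only on $\varepsilon$, and events $\Omega$ with $P(\Omega^c)\le e^{-cN}$ on which the following hold.*

*(i) $\|S\|\le L-1$ and $\log|S|\ge-(L-1)p$.*

*(ii) If $0<t\le\eta$, $R\succeq tI$, $\|R-S\|\le c$ and $\log|R|\ge-Lp$, then*
$$\|K(R)\|\le\frac{Cp}{N\sqrt t},\qquad \operatorname{tr}K(R)\le\frac{Cp^2}{N\sqrt t\,\log p}. \tag{3.13}$$

*Proof.* Fix an orthogonal decomposition into irreducible subspaces. If all their dimensions are at most $(1-\varepsilon)p$, counting the off-diagonal blocks gives $f\ge\varepsilon p^2/2$. Otherwise Lemma 3.5 gives $f\ge(0.9p)^2/6\ge\varepsilon p^2/2$.

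Each event imposed below fails with probability at most $Ce^{-cN}$, and there are at most $p+2$ of them. By (3.1) we may require $\|S\|\le9$. If $p\le N/2$, (3.1) also gives the determinant bound. If $p>N/2$, that bound follows for large $L$ from Markov's inequality and
$$E|S|^{-1/4}\le\prod_{i=1}^pC(N/\nu_i)^{1/4}\le C^N.$$

For a summand of dimension at most $(1-\varepsilon)N$, (3.1) lets us require $x'Sx\ge2c$ for all its unit vectors. There is at most one larger summand $V$. If it exists, then $p\ge0.9N$ and Lemma 3.5 applies. In case (c), (3.1) lets us require $x'Sx\ge2c$ on $\mathcal X$.

In case (a), set $h(x)=\{x'Sx+(Jx)'SJx\}^{1/2}$ for unit $x\in V$. Then $Nh(x)^2\sim\chi^2_{2N}$, so $P(h(x)\le\delta)\le(C\delta)^{2N}$. When $\|S\|\le9$, the function $h$ is $5$-Lipschitz. Take a $\delta/10$-net of the sphere with at most $(30/\delta)^N$ points, where $\delta$ is small and fixed. A union bound lets us require $h\ge\delta/2$ everywhere. Note that if $x$ is a top eigenvector of $K(R)|_V$, so is $Jx$.

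Thus, except in case (b), each block of $K(R)$ has a unit top eigenvector with $x'Sx\ge2c$, and hence $x'Rx\ge c$. By (3.5), its norm is at most $Cp/\log p\le Cp/(N\sqrt t)$.

In case (b), write $K(R)|_V=\bar\kappa e^B$ with $BJ=-JB$. By (3.5), $q\log\bar\kappa\le Cp$, so $\bar\kappa\le C$. Let $x$ be a unit top eigenvector of $B$, with eigenvalue $b\ge0$. If $b>0$, then $y=Jx$ is an eigenvector with eigenvalue $-b$. The matrix $xx'-yy'$ anticommutes with $J$ and so belongs to $\mathfrak m$. Equation (3.2) gives
$$e^b\,x'Rx=e^{-b}\,y'Ry.$$
Hence $e^{2b}\le L/t$. Since $p\ge0.9N$, the first bound in (3.13) follows in this case too.

Finally let $\kappa=Cp/(N\sqrt t)$ be that bound. Since $t\le\eta$, we have $\log\kappa\ge\frac12\log p$. Each eigenvalue satisfies $\kappa_i\le e+(\kappa/\log\kappa)\log^+\kappa_i$. Summing and using (3.5) proves the trace bound. $\Box$

**Lemma 3.7.** *Suppose $p\to\infty$ and $q=q_*$ satisfies $q/p\to1$. Put $r=p-q$. Then $F(S)=\xi_1+\xi_2+\xi_3$, where $\xi_1$ is independent of $(\xi_2,\xi_3)$ and*
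$$\xi_1\overset d=-\sum_{j=v}^{v+r-1}\log\beta_j,\qquad \beta_j\sim\mathrm{beta}(j/2,q/2)\ \text{independent}. \tag{3.14}$$
*With $\tau=\operatorname{sd}(\xi_1)$, we have $\mathcal D(\xi_2)=o(\tau)$ and $\|\xi_3\|_{L^2}=o(\tau)$. If $v+r\to\infty$, then $\mathcal D(\xi_1)=o(\tau)$. If $r$ is bounded, then $\operatorname{sd}(\xi_2)\to0$.*

*Proof.* Partition $S$ according to the free subspace $V$ and its complement. Put $y=q^{-1}\log|S_{11}|$, $\bar y=Ey$, and
$$H(s)=F(e^sI_q\oplus S_{22}).$$
The model is block diagonal and $G$ contains $SL(V)$. Therefore
$$F(S)=\xi_1+H(y),\qquad \xi_1=\log\frac{|S_{11}||S_{22}|}{|S|}.$$
By Basu's theorem $\xi_1$ is independent of $(S_{11},S_{22})$. Its law (3.14) is given by [22, Theorem 11.2.4]. Set $\xi_2=H(\bar y)$ and $\xi_3=H(y)-H(\bar y)$.

The assertion about $\xi_1$ is the two-block case of the central limit theorem in [14]. We give a short argument that also supplies a bound needed below. The $l$th cumulant of $\xi_1$ is
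$$\sum_{j=v}^{v+r-1}\int_{j/2}^{(j+q)/2}|\psi^{(l)}(x)|\,dx,\qquad |\psi^{(l)}(x)|=l!\sum_{i\ge0}(x+i)^{-l-1}.$$
For $l\ge3$ it is at most $l!\,(2/v)^{l-2}\tau^2$. Also $|\psi''(x)|\ge x^{-2}$, so
$$\tau^2\ge\frac{2q}n\sum_{j=v}^{v+r-1}\frac1j\ge\frac{2qr}{n(n-q)}. \tag{3.15}$$
If $v\to\infty$, then $v^2\tau^2\ge2qv/(p+v)\to\infty$. If $v$ is bounded and $r\to\infty$, then $\tau\to\infty$. Thus $v+r\to\infty$ implies $v\tau\to\infty$. All standardized cumulants of order at least three then tend to zero, and $\mathcal D(\xi_1)=o(\tau)$.

Next apply Lemma 3.2 to $R=e^sI_q\oplus S_{22}$, with the first $q$ eigenvectors in $V$. Put
$$\omega=\|\log S_{22}-sI\|,\qquad \Delta=\sum_{i>q}|\gamma_i-1|.$$
By (3.4),
$$\sum_i(\gamma_i-1)\log\gamma_i=\sum_i(\gamma_i-1)(\log s_i-s)\le\omega\Delta.$$
Since $(\gamma-1)\log\gamma\ge|\gamma-1|\log(1+|\gamma-1|)$, Jensen's inequality bounds the left side below by $\Delta\log(1+\Delta/r)$. Hence $\Delta\le r(e^\omega-1)$. Moreover, $dH/ds=\sum_{i\le q}(\gamma_i-1)=-\sum_{i>q}(\gamma_i-1)$. We conclude that
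$$|dH/ds|\le r(e^\omega-1),\qquad \|K(R)_{22}\|\le re^\omega\|S_{22}^{-1}\|. \tag{3.16}$$

We record the required moment bounds. As $r=o(N)$, the variables $\|S_{22}^{-1}\|$ and $\sqrt{N/r}\,\|S_{22}-I\|$ have bounded moments of each fixed order for large $n$. This follows from (3.1) and from $(S_{22}^{-1})_{ii}\sim N/\chi^2_{N-r+1}$.

The variable $qy$ is a sum of independent terms $\log(\chi^2_\nu/N)$ with $n-q\le\nu\le N$. Using $|\psi(\nu/2)-\log(\nu/2)|\le2/\nu$, we get $|\bar y|\le Cq/N$. Each centered term has log moment generating function at most $Ct^2/\nu$ for $|t|\le\nu/4$. Hence
$$E\exp(|y-\bar y|/\delta)\le C,\qquad \delta=\{q(n-q)\}^{-1/2}\le\sqrt{2/n}.$$
For $\omega_*=\|\log S_{22}\|+|\bar y|+|y-\bar y|$, Hölder's inequality now gives $\|e^{\omega_*}-1\|_{L^4}\le C\sqrt{p/N}$. By (3.15) and (3.16),
$$E\xi_3^2\le Cr^2\frac pN\delta^2\le C\frac rq\tau^2=o(\tau^2).$$

Finally write $S_{22}=X_2X_2'/N$ and regard $\xi_2$ as a function of $X_2$. It is smooth where $X_2$ has full rank. By (3.3), its Hessian has norm at most $2(\|K_{22}\|+\|S_{22}^{-1}\|)/N$. Lemma 3.3 and (3.16) give $\mathcal D(\xi_2)\le Cr/N$. This is $o(\tau)$, since $\tau\ge\sqrt{qr}/n$. The gradient of $\xi_2$ is $2(K_{22}-S_{22}^{-1})X_2/N$. For bounded $r$, the Gaussian Poincaré inequality gives $\operatorname{Var}\xi_2=O(1/N)$. $\Box$

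The last lemma is Wilks' theorem, in a form that allows the model to vary.

**Lemma 3.8.** *If $p$ and $f$ are fixed, then $nF(S)\xrightarrow{d}\chi^2_f$, $\mu_n\to f$ and $\sigma_n^2\to2f$.*

*Proof.* Let $\Pi_n$ be the orthogonal projection onto $\mathfrak m^\perp$. Inserting $K=\exp(\Pi_n\log S-\log S)$ in (2.2) gives
$$F(S)\le\tfrac12\|\Pi_n\log S\|_F^2+O_P(N^{-3/2}).$$
By (3.8), $\log K(S)+\log S\to0$ in probability, and then $F(S)\ge(\frac12-o_P(1))\|\Pi_n\log S\|_F^2$. The matrix $\sqrt{N/2}\log S$ converges to a standard normal vector in the space of symmetric matrices. The rank-$f$ projections form a compact set, so the chi-square limit follows. By the Bartlett decomposition, the upper bound $n(\operatorname{tr}S-\log|S|-p)$ has bounded fourth moment. The first two moments therefore converge. $\Box$

## 4 Proofs of the main results

*Proof of Theorem 2.1.* We must show that $\mathcal D(F(S))=o(\operatorname{sd}(F(S)))$. Passing to subsequences, we may assume that either $q_*/p\to1$, or $q_*\le(1-\varepsilon)p$ for a fixed $\varepsilon\in(0,0.1]$.

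**Case 1: $q_*/p\to1$.** By (3.10) and (2.3), $v+r\to\infty$. Lemma 3.7 gives $\mathcal D(F(S))=o(\tau)$. By independence, $\operatorname{sd}(F(S))\ge\tau$. This settles the case.

**Case 2: $q_*\le(1-\varepsilon)p$.** Lemmas 3.4 and 3.6 give
$$\operatorname{sd}(F(S))\ge cp/n. \tag{4.1}$$
Fix an integer $h\ge4$; constants below may depend on $h$. Let $T_i$ be the $i$th column of the Bartlett factor, and put
$$S_h=\frac1N\sum_{\nu_i>h}T_iT_i',\qquad K_h=K(S_h+\eta I),$$
$$F_h=U(S_h+\eta I)-\sum_{\nu_i>h}\log\frac{T_{ii}^2}N,\qquad \zeta_h=-\sum_{\nu_i\le h}\log\frac{T_{ii}^2}N.$$
The variables $F_h$ and $\zeta_h$ are independent. We claim that
$$\|F(S)-F_h-\zeta_h\|_{L^2}=\|U(S)-U(S_h+\eta I)\|_{L^2}=o(p/n). \tag{4.2}$$

The matrix $S-S_h$ is positive semidefinite with rank at most $h$. The variable $N\operatorname{tr}(S-S_h)$ is chi-square with at most $h^2$ degrees of freedom. With $\Omega$ and $c$ from Lemma 3.6, let
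$$\Omega_h=\Omega\cap\{\operatorname{tr}(S-S_h)\le c/2\}.$$
Its complement has probability exponentially small in $N$.

If $S_h\ne S$, then $p\ge n-h$, and interlacing gives $|S_h+\eta I|\ge|S|(\eta/L)^h$ on $\Omega_h$. So, for large $n$, Lemma 3.6(ii) applies on $\Omega_h$ to $S_h+\eta I$ and to every $S+tI$ with $0<t\le\eta$. On this event we obtain
$$\|K_h\|\le\frac{Cp}{\sqrt{\log p}} \tag{4.3}$$
and
$$0\le U(S+\eta I)-U(S)=\int_0^\eta\operatorname{tr}K(S+tI)\,dt\le\frac{Cp^2}{N^2\sqrt{\log p}}.$$
By concavity, we always have
$$0\le U(S+\eta I)-U(S_h+\eta I)\le\|K_h\|\operatorname{tr}(S-S_h).$$
These bounds control (4.2) on $\Omega_h$. On its complement, use $\|K_h\|\le p/\eta$ and
$$U(S+\eta I)-U(S)\le p\log(1+\eta\|S^{-1}\|)\le p\sum_i\log\{1+(S^{-1})_{ii}\}.$$
Since $(S^{-1})_{ii}\sim N/\chi^2_v$, both differences have fourth moments bounded by a power of $N$. The Cauchy–Schwarz inequality completes the proof of (4.2).

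Next we apply Lemma 3.3 to $F_4$. Write $T_{ii}=\|z_i\|$, with $z_i$ standard normal in $\mathbb R^{\nu_i}$. Regard $F_4$ as a function of these vectors and of the subdiagonal entries of $T$. The map from these variables to $T$ is $1$-Lipschitz. The Hessians of $\|z_i\|$ and $\log\|z_i\|^2$ have norms $1/T_{ii}$ and $2/T_{ii}^2$, and they act on separate blocks of variables. By (3.3) and the chain rule,
$$\|\nabla^2F_4\|\le\frac2N\|K_4\|(1+\rho)+2\max_{\nu_i>4}T_{ii}^{-2},\qquad \rho=\max_{\nu_i>4}\frac{\|T_i\|}{T_{ii}}. \tag{4.4}$$

Each variable $\|T_i\|^2/T_{ii}^2-1$ is a ratio of independent chi-square variables with $p-i<\nu_i$ and $\nu_i$ degrees of freedom. For $\nu_i>4$ it has bounded second moment, and it exceeds $2$ with probability at most $2e^{-c\nu_i}$. Summing over $i$ gives $E\rho^2\le C$ and $E\rho^4\le Cp$. By (4.3), and by $\|K_4\|\le p/\eta$ outside $\Omega_4$, the first term in (4.4) is $o(p/n)$ in $L^2$. Moreover,
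$$E\max_{\nu_i>4}T_{ii}^{-4}+\operatorname{Var}\zeta_4\le C\sum_{\nu=v}^N\frac1{\nu^2}\le\frac{Cp}{nv}.$$
The variable $F_4$ and its gradient are square integrable because $K_4$ is bounded. Lemma 3.3 and (4.2) now yield
$$\mathcal D(F(S))\le o(p/n)+C\sqrt{\frac p{nv}}=\frac pn\Big\{o(1)+C\sqrt{\frac1p+\frac1v}\Big\}. \tag{4.5}$$

If $v\to\infty$, the result follows from (4.1) and (4.5). Otherwise we pass to a subsequence with $v$ fixed. Then (4.5) gives $\mathcal D(F(S))=O(1)$. For every fixed $h\ge\max(v,4)$, independence and (4.2) give
$$\liminf_n\operatorname{Var}F(S)\ge\sum_{j=v}^h\psi'(j/2).$$
The right side diverges with $h$. Hence $\operatorname{sd}(F(S))\to\infty$, and the proof is complete. $\Box$

*Proof of Theorem 2.2.* Consider a subsequence on which $p\to\infty$ and $f/p$ is bounded. Lemma 3.6 with $\varepsilon=0.1$ forces $q_*>0.9p$ for large $n$. By (3.10), $p-q_*$ is a bounded positive integer and $f/p-(p-q_*)\to0$. This proves the first assertion.

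If $v$ is fixed and $f/p\to r$, then $p-q_*=r$ eventually. In Lemma 3.7, $\tau$ is bounded and $\operatorname{sd}(\xi_2+\xi_3)\to0$. In (3.14) write $\beta_j=Y_j/(Y_j+\tilde Y_j)$, with independent $\tilde Y_j\sim\chi^2_{q_*}$. The variance of $\log(Y_j+\tilde Y_j)$ tends to zero. Both limits in (2.4) follow. $\Box$

*Proof of Theorem 2.3.* Every subsequence has a further subsequence of one of three kinds:

1. $p$ and $f$ are fixed;
2. condition (2.3) holds;
3. $v$ is fixed and $f/p$ has a finite limit.

Lemma 3.8, Theorem 2.1 and Theorem 2.2 give the respective nondegenerate limits. The convergence of types theorem proves the first assertion.

Sufficiency of (2.3) is Theorem 2.1. If (2.3) fails, there is a subsequence of kind 1 or 3. The corresponding limit has third cumulant $8f$ or $-\sum_{j=v}^{v+r-1}\psi''(j/2)$, and both are positive. By convergence of types, no normalization gives a normal limit. $\Box$

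*Proof of Theorem 2.4.* Use the same three kinds of subsequences. On the first, $Z_n\xrightarrow{d}\chi^2_f$ by Lemma 3.8. On the other two, $p\to\infty$, so $f\to\infty$ by the first assertion of Theorem 2.2. The standardized $\chi^2_f$ law then tends to $N(0,1)$. By Pólya's theorem, the approximation holds uniformly on subsequences of kinds 1 and 2. By (2.4), it fails on those of kind 3. A subsequence of kind 3 exists exactly when $v+f/p$ does not tend to infinity. $\Box$

*Proof of Theorem 2.5.* We compare $F$ with the function $F_0$ in (2.2) for the submodel $\{\Sigma_1\otimes I_m\}$. Rearrange $X$ as a $d_1\times M$ matrix $\tilde X$, where $M=mN$, and put $\bar S=\tilde X\tilde X'/M$. Then
$$F_0(S)=m\log|\bar S|-\log|S|.$$
By Basu's theorem, $F_0(S)$ is independent of $\bar S$. The Bartlett decomposition therefore gives
$$EF_0(S)=m\,a(d_1,M)-a(p,N),\qquad \operatorname{Var}F_0(S)=b(p,N)-m^2b(d_1,M).$$
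The submodel has at least $3p^2/8$ degrees of freedom. So $F_0(S)$ is asymptotically normal by Theorem 2.1, and $n\operatorname{sd}(F_0(S))\ge cp$ by Lemma 3.4. It remains to prove
$$n\{F_0(S)-F(S)\}=d_*+o_P(p). \tag{4.6}$$

Let $Q_0=(\bar S^{-1/2}\otimes I)S(\bar S^{-1/2}\otimes I)$, and let $A$ be the orthogonal projection of $Q_0-I$ onto $\mathfrak m$. By invariance,
$$F_0(S)-F(S)=\max_{B\in\mathfrak m}\big[-\operatorname{tr}(BA)-\operatorname{tr}\{\phi(B)Q_0\}\big]. \tag{4.7}$$
By (3.2) for the submodel, $A$ lies in the $d_*$-dimensional span of the traceless symmetric matrices acting on a single factor $j\ge2$. Note that $d_*\le d_1\sum_{j\ge2}d_j\le p$.

The matrix $\Pi=\tilde X'(\tilde X\tilde X')^{-1}\tilde X$ is a uniformly distributed projection of rank $d_1$ in $\mathbb R^M$. For traceless symmetric $B$ of order $m$,
$$\operatorname{tr}\{(I\otimes B)Q_0\}=m\operatorname{tr}\{\Pi(B\otimes I_N)\}. \tag{4.8}$$
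For traceless symmetric $H$ of order $M$, the second moments of a uniform projection give
$$E\{\operatorname{tr}(\Pi H)\}^2=\frac{2d_1(M-d_1)}{M(M-1)(M+2)}\|H\|_F^2.$$
Summing over an orthonormal basis, we obtain
$$\frac N2E\|A\|_F^2=d_*\frac{M(M-d_1)}{(M-1)(M+2)}\le d_*. \tag{4.9}$$
Splitting $A$ into its factor components gives $\|A\|^2\le p^{-1}\big(\sum_{j\ge2}d_j\big)\|A\|_F^2$. Since $\sum_{j\ge2}d_j\le\sqrt p\log_2p$, it follows that $\|A\|\to0$ in probability.

Let $\mathcal X$ be the set of unit product vectors in $\mathbb R^{d_1}\otimes\mathbb R^m$. Then $w(\mathcal X)\le\sqrt{d_1}+\sqrt m\le\theta\sqrt N$, where
$$\theta=d_1^{-1/2}+m^{-1/2}\le2^{-1/2}+o(1).$$
By (3.1), uniformly on $\mathcal X$, $x'Sx$ lies between $(1-\theta)^2-o_P(1)$ and $(1+\theta)^2+o_P(1)$. Averaging over the second factor gives the same bounds for the eigenvalues of $\bar S$. The map $\bar S^{-1/2}\otimes I$ preserves product vectors. Hence
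$$\alpha\le x'Q_0x\le\alpha^{-1}\quad(x\in\mathcal X),\qquad \alpha=\Big(\frac{1-\theta}{1+\theta}\Big)^2-o_P(1).$$

Every $B\in\mathfrak m$ has an orthonormal eigenbasis in $\mathcal X$, and $\phi\ge0$. Therefore
$$\alpha\operatorname{tr}\phi(B)\le\operatorname{tr}\{\phi(B)Q_0\}\le\alpha^{-1}\operatorname{tr}\phi(B).$$
For a lower bound in (4.7), take $B=-\alpha A$. For an upper bound, maximize the concave function $-\operatorname{tr}(BA)-\alpha\operatorname{tr}\phi(B)$ over all symmetric $B$. Its maximum is attained at $e^B=I-A/\alpha$. Since $\|A\|\to0$ in probability, we get
$$(1-o_P(1))\frac\alpha2\|A\|_F^2\le F_0(S)-F(S)\le(1+o_P(1))\frac1{2\alpha}\|A\|_F^2. \tag{4.10}$$

Along a subsequence on which $m$ or $d_1$ is bounded, $d_*=O(\log p)$. Then (4.9) and (4.10) give (4.6).

It remains to consider $m\to\infty$ and $d_1\to\infty$. Now $\alpha\to1$, and the expectation in (4.9) is $d_*+o(p)$ because $d_1/M\le m^{-2}$. Two projections of rank $d_1$ satisfy $\|\Pi-\tilde\Pi\|_1\le\sqrt{2d_1}\|\Pi-\tilde\Pi\|_F$. By (4.8), $\|A\|_F$ is thus a $\sqrt2\,m$-Lipschitz function of $\Pi$. The Poincaré inequality on $SO(M)$ gives
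$$\operatorname{Var}(\sqrt N\|A\|_F)\le CNm^2/M=Cm=o(p).$$
Together with (4.9), this yields $\frac N2\|A\|_F^2=d_*+o_P(p)$. Now (4.10) gives (4.6). $\Box$
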